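# The Four-Valued Well-Founded Semantics Has Deterministic Query Complexity Θ(n²/log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *well-founded model* of a logic program can be obtained from its immediate consequence operator alone, by repeatedly adding the falsehood supplied by the closed world assumption, as Loyer and Straccia have shown. For $n$ ground atoms, their iteration evaluates the operator $\Theta(n^2)$ times in the worst case.

We determine how far this number can be reduced. For deterministic algorithms that are charged only for evaluations, $\Theta(n^2/\log\log n)$ evaluations are necessary and sufficient, over Belnap's four values and over every fixed non-trivial finite distributive bilattice. Over four values, the lower bound holds already for one atom of a classical program of polynomial size. In the same model we obtain the same tight bound for a greatest fixed-point nested in a least fixed-point on the subsets of an $n$-element set. The bounds previously known for that problem were $\Omega(n^2/\log n)$ and $O(n^2)$.

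## 1 Introduction

The *well-founded semantics* [19, 20] gives every logic program with negation a canonical model. It strengthens the Kripke-Kleene semantics [8] by means of the *Closed World Assumption* (CWA): a set of atoms that could be derived only from one another is declared false. Fitting [9, 10] extended both semantics, together with the stable models, to bilattices, the simplest of which is Belnap's $\mathcal{FOUR}$ [3].

Loyer and Straccia [15] then isolated the contribution of CWA in a single object, the *support* of a program $\mathcal P$ with respect to an interpretation. A distinctive feature of their account is that it never inspects or transforms the rules. The support, the well-founded model and the stable models are all defined from the immediate consequence operator $\Phi_{\mathcal P}$. One can therefore ask how many evaluations of $\Phi_{\mathcal P}$ are needed to apply CWA. Over $\mathcal{FOUR}$ and with $n$ atoms, $2n+1$ evaluations yield the Kripke-Kleene model. The well-founded model may call for linearly many supports, each obtained by a linearly long iteration.

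A parallel question has been studied for the $\mu$-calculus, where one counts the queries to a monotone function that are needed to evaluate a nested fixed-point on the subsets of an $n$-element set [4, 17]. For $d$ fixed-points, Arnold, Niwiński and Parys [1] gave a quasi-polynomial bound, and Jha and Chalasani [12] recently obtained $O(n^2\log(nd+2))$. The work closest to ours is that of Parys [17], who gave a lower bound of $\Omega(n^2/\log n)$ for one least and one greatest fixed-point. This is still the lower bound quoted in [1, 12]. To our knowledge, the best upper bound for that case was the $O(n^2)$ of plain iteration.

This study improves both bounds until they meet. For deterministic algorithms, with free computation between evaluations, we show that the four-valued well-founded model and the two nested fixed-points both have complexity
$$\Theta\!\left(\frac{n^2}{\log\log n}\right).$$
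Thus the iteration of [15] is not optimal, and the best deterministic method based on $\Phi_{\mathcal P}$ alone saves a factor of order $\log\log n$. The lower bound for nested fixed-points also applies to any longer prefix that contains an alternation, since variables may be left unused.

Several earlier ideas enter the proofs. Like that of Parys, our adversary uncovers a hidden word piece by piece and makes over-specified queries uninformative. We reduce the pieces to $O(\log\log n)$ bits by creating obstacles in response to the queries, and we avoid these obstacles later with a weight function in the style of Erdős and Selfridge [7]. The upper bound maintains a shrinking set of hypotheses, as halving algorithms do [14, 12]. The hypotheses are linear orders on the atoms, which play the role of level mappings [11]. The trade-off between progress and information is suggested by the analysis of Thompson sampling [18]. The use of a sparse random set of coordinates is suggested by the argument of Katz and Trevisan for locally decodable codes [13].

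Section 2 fixes the notation and states the results that we use. Section 3 establishes the two bounds, and Section 4 concludes. The most technical proof is in the appendix.

## 2 Preliminaries

Logarithms are to base 2, except for $\ln$.

### 2.1 Lattices and nested fixed-points

A monotone operator $f$ on a complete lattice has a least fixed-point $\mathrm{lfp}(f)$, which is the least $x$ with $f(x)\preceq x$. Dually, $\mathrm{gfp}(f)$ is the greatest $x$ with $x\preceq f(x)$ (Knaster-Tarski).

Let $E$ be finite and let $F\colon 2^E\times 2^E\to 2^E$ be monotone in both arguments. We write
$$M(F)=\mathrm{lfp}\big(\lambda y.\,\mathrm{gfp}(\lambda x.\,F(y,x))\big).$$
The opposite nesting reduces to this one by complementation. A set $X\subseteq E$ is *$F$-closed* if $J\subseteq F(X,X\cup J)$ implies $J\subseteq X$.

**Lemma 2.1.** *$M(F)$ is the least $F$-closed set.*

**Proof.** Let $M=M(F)$, so that $M=\mathrm{gfp}(\lambda x.F(M,x))$. If $J\subseteq F(M,M\cup J)$, then $M\cup J\subseteq F(M,M\cup J)$, and hence $J\subseteq M$. Conversely, let $X$ be closed and let $J=\mathrm{gfp}(\lambda x.F(X,x))$. Then $J\subseteq F(X,X\cup J)$, so $J\subseteq X$. It follows that $M\subseteq X$. ∎

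### 2.2 Bilattices, logic programs and the support

A bilattice has a truth order, with operations $\wedge,\vee$ and extremes $\mathtt f,\mathtt t$, and a knowledge order $\preceq_k$, with operations $\otimes,\oplus$ and extremes $\bot,\top$. As in [15], our bilattices are distributive and have a negation. Every finite bilattice of this kind is isomorphic to $L\odot L$ for a finite distributive lattice $L$ [2, 9]. Here $L\odot L$ consists of pairs (belief, doubt). Knowledge increases with both components, truth increases with the first and decreases with the second, and negation swaps them. The case $L=\{0,1\}$ is $\mathcal{FOUR}$.

A *program* $\mathcal P$ on a set $V$ of $n$ ground atoms has one rule $A\leftarrow\varphi_A$ for each $A\in V$. The body is built from literals and truth values with $\wedge,\vee,\otimes,\oplus$. A *classical program* is a set of rules whose bodies are conjunctions of literals. Bodies with the same head are joined by $\vee$, and an atom that heads no rule has body $\mathtt f$.

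The operator $\Phi_{\mathcal P}$ is given by $\Phi_{\mathcal P}(I)(A)=I(\varphi_A)$, and it is $\preceq_k$-monotone. Let $\mathtt{I_f}$ map every atom to $\mathtt f$. An interpretation $J$ is *safe* with respect to $I$ if $J\preceq_k\mathtt{I_f}$ and $J\preceq_k\Phi_{\mathcal P}(I\oplus J)$. The *support* $s_{\mathcal P}(I)$ is the $\preceq_k$-greatest safe interpretation.

**Theorem 2.2 ([15]).** *The support $s_{\mathcal P}(I)$ is the limit of the sequence $J_0=\mathtt{I_f}$, $J_{i+1}=\mathtt{I_f}\otimes\Phi_{\mathcal P}(I\oplus J_i)$, and it is $\preceq_k$-monotone in $I$. The well-founded model $WF(\mathcal P)$ is the $\preceq_k$-least fixed-point of $I\mapsto\Phi_{\mathcal P}(I)\oplus s_{\mathcal P}(I)$.*

Until Section 3.4 we work over $\mathcal{FOUR}$. An interpretation is then an arbitrary set of literals: $A\in I$ means $I(A)\in\{\mathtt t,\top\}$, and $\neg A\in I$ means $I(A)\in\{\mathtt f,\top\}$. The knowledge order is inclusion. We put $\neg.X=\{\neg A: A\in X\}$ and $V_I=\{A\in V:\neg A\notin I\}$. A set $X$ of atoms is *unfounded* with respect to $I$ if $\neg.X\subseteq\Phi_{\mathcal P}(I\cup\neg.X)$.

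**Lemma 2.3.** *$WF(\mathcal P)$ is the least interpretation $I$ such that*

1. *every positive literal of $\Phi_{\mathcal P}(I)$ is in $I$; and*
2. *no non-empty subset of $V_I$ is unfounded with respect to $I$.*

*If $I\subseteq WF(\mathcal P)$ and $X$ is unfounded with respect to $I$, then $\Phi_{\mathcal P}(I)\cup\neg.X\subseteq WF(\mathcal P)$.*

**Proof.** If $X$ is unfounded, so is $X\cap V_I$. Hence Point 2 says that $s_{\mathcal P}(I)\subseteq I$. If $\neg A\in\Phi_{\mathcal P}(I)$, then $\{A\}$ is unfounded. So the two points together say that $\Phi_{\mathcal P}(I)\cup s_{\mathcal P}(I)\subseteq I$. Both claims now follow from Theorem 2.2 and monotonicity. ∎

### 2.3 Query algorithms

An *algorithm* is a deterministic decision tree. For programs, it knows $V$ and may ask for the whole of $\Phi_{\mathcal P}(I)$ at any interpretation $I$, consistent or not. For nested fixed-points, it knows $E$ and may ask for any value $F(y,x)$. Its cost is the worst-case number of queries.

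### 2.4 Entropy and concentration

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, and we use the chain rule and the data processing inequality [5]. Let $P_1,P_0$ be distributions on a finite set, with expectations $\mathbb E_1,\mathbb E_0$, and let $\xi$ take values in $[0,1]$. Then
$$|\mathbb E_1\xi-\mathbb E_0\xi|\le\sqrt{\mathrm{KL}(P_1\|P_0)},\tag{1}$$
$$\mathbb E_1\xi\le\frac{\mathrm{KL}(P_1\|P_0)+1}{\log(1/\beta)}\qquad\text{if }\ \mathbb E_0\xi\le\beta\ \text{ and }\ 0<\beta<1.\tag{2}$$
The first is a weak form of Pinsker's inequality. The second follows by data processing to a coin of bias $\xi$, since the relative entropy between coins of biases $a$ and $b$ is at least $a\log(1/b)-1$.

We also use McDiarmid's inequality [16]. If a function of $m$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(mc^2))$.

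## 3 The computation of the well-founded model revisited

The argument has three parts.

(i) We encode nested fixed-points by classical programs. It is then enough to prove the lower bound for nested fixed-points and the upper bound for programs.

(ii) We construct an adversary that releases falsehood in portions of about $\log\log n$ atoms and charges $\Omega(n)$ queries for each portion.

(iii) We show that, amortized over a whole computation, an unfounded set can be found with $O(n/\log\log n)$ evaluations per atom that it contains.

The following example shows where plain iteration repeats work.

**Example 3.1 (running example).** Consider the program with $n=3m$ atoms and rules
$$a_1\leftarrow\neg a_1,\qquad a_{i+1}\leftarrow a_i,\qquad b_1\leftarrow b_1,\qquad b_{i+1}\leftarrow b_{i+1}\vee\neg c_i,\qquad c_i\leftarrow\neg b_i .$$
In its well-founded model the $a_i$ are unknown, the $b_i$ are false and the $c_i$ are true. The atom $b_{i+1}$ becomes unfounded only when $c_i$ is known to be true, so Theorem 2.2 computes at least $m$ supports. Each of these computations discards $a_1,\dots,a_m$ one at a time. Altogether at least $n^2/9$ evaluations are made.

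### 3.1 Programs for nested fixed-points

**Definition 3.2 (the program $\mathcal P(F,\mathcal D)$).** Let $\mathcal D\subseteq2^E\times2^E$. The classical program $\mathcal P(F,\mathcal D)$ has atoms $p_e,q_e$ and a rule $q_e\leftarrow\neg p_e$ for each $e\in E$. For each $(y,x)\in\mathcal D$ and $e\notin F(y,x)$, it also has the rule
$$p_e\leftarrow\bigwedge_{i\notin y}\neg q_i\wedge\bigwedge_{i\notin x}p_i .$$

Let $F_{\mathcal D}(y,x)$ be the intersection of the sets $F(y',x')$ with $(y',x')\in\mathcal D$, $y\subseteq y'$ and $x\subseteq x'$, the empty intersection being $E$. This function is monotone and agrees with $F$ on $\mathcal D$.

**Lemma 3.3.** *Let $\mathcal P=\mathcal P(F,\mathcal D)$. Then $\Phi_{\mathcal P}(I)$ is determined by $I$ and the values of $F_{\mathcal D}$ at two pairs that depend only on $I$. Moreover, $\neg p_e\in WF(\mathcal P)$ iff $e\in M(F_{\mathcal D})$.*

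**Proof.** Put
$$y_I=\{e:q_e\in I\},\quad x_I=\{e:\neg p_e\in I\},\quad y'_I=\{e:\neg q_e\notin I\},\quad x'_I=\{e:p_e\notin I\}.$$
Evaluating the bodies gives
$$\neg p_e\in\Phi_{\mathcal P}(I)\iff e\in F_{\mathcal D}(y_I,x_I),\qquad p_e\in\Phi_{\mathcal P}(I)\iff e\notin F_{\mathcal D}(y'_I,x'_I).$$
This proves the first claim.

Let $M=M(F_{\mathcal D})$ and $I=WF(\mathcal P)$. By Lemma 2.3, $x_I\subseteq y_I$. If $J\subseteq F_{\mathcal D}(x_I,x_I\cup J)$, then $\{p_e:e\in J\}$ is unfounded, so $J\subseteq x_I$. Thus $x_I$ is closed and $M\subseteq x_I$.

Conversely, let $I'$ consist of all literals except $q_e$ and $\neg p_e$ for $e\notin M$. It satisfies Point 1 of Lemma 2.3, and it satisfies Point 2 because $M$ is closed. Hence $I\subseteq I'$ and $x_I\subseteq M$. ∎

### 3.2 The lower bound

Split $E$ into ordered *blocks* $0,1,\dots,m$. Block $0$ has one or two elements, including a distinguished element $g$. Every other block has two elements. For large $m$, and in this subsection only, put
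$$r=\lceil8\log m\rceil,\qquad k=\lceil\log r\rceil,\qquad s=\lfloor m/(8k)\rfloor,\qquad t=\lfloor m/20\rfloor .$$

An *implication* $(a,b,e)$ states that $e\in F(y,x)$ whenever $a\subseteq y$ and $b\subseteq x$. A set of implications defines a monotone function, whose values contain exactly the elements so required. For $z\subseteq E$ and a non-empty $C\subseteq E$, the *barrier* $(z,C)$ consists of the implications

- $(z\cup C,\emptyset,e)$ for all $e\in E$; and
- $(z,C,e)$ for all $e$ in blocks strictly after the last block that meets $C$.

The adversary maintains a set of *permanent* implications. Initially these are the barriers $(\emptyset,C)$, where $C$ is one of the blocks $1,\dots,m$. It also builds sets $\emptyset=z_0\subset z_1\subset\dots\subset z_s$ with $|z_i|=ik$. Each $z_i$ avoids block $0$ and has at most one element in every other block.

There are $s$ phases of $t$ queries each. In phase $i$, write $z=z_{i-1}$. A block among $1,\dots,m$ is *free* if it is disjoint from $z$, and its elements are then called free too. A *segment* consists of one element from each of $k$ blocks that are consecutive in the list of free blocks. There are at least $m/2$ choices for these $k$ blocks, and $2^k$ segments for each choice.

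During the phase, the adversary answers according to the permanent implications together with the *temporary* barriers $(z,C)$, where $C$ ranges over all sets of $r$ free elements. The contribution of a temporary barrier to a given answer is empty, or all of $E$, or the union of all blocks after some block. These contributions are nested, so one barrier accounts for all of them. After each query, the adversary makes one such barrier permanent.

A query $(y,x)$ of this phase, with answer $a$, *excludes* a segment $S$ if $a\ne E$, $z\subseteq y$, and
$$S\subseteq y\qquad\text{or}\qquad(S\subseteq x\ \text{ and }\ S\not\subseteq a).$$
At the end of the phase the adversary chooses a segment $S_i$ that no query of the phase excludes. It discards the barriers that are still temporary, makes $(z_{i-1},S_i,e)$ permanent for all $e\in S_i$, and sets $z_i=z_{i-1}\cup S_i$.

**Lemma 3.4.** *A query excludes at most $2^{k+2}$ segments.*

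**Proof.** We may assume that $a\ne E$ and $z\subseteq y$. Then $y$ contains none of the blocks $1,\dots,m$ entirely, and it has fewer than $r$ free elements. A segment inside $y$ is therefore determined by its first element, and there are fewer than $r$ such segments.

Let $c$ be least such that the part of $x$ in blocks $1,\dots,c$ contains an entire block or $r$ free elements. If there is no such $c$, let $c=m+1$. The answer contains all blocks after $c$. So a segment $S\subseteq x$ with $S\not\subseteq a$ begins no later than block $c$.

As before, fewer than $r$ of these segments lie wholly before block $c$. Any other one has $j$ elements before block $c$, for some $0\le j<k$. The number $j$ determines its blocks, and $x$ determines those $j$ elements, which leaves at most $2^{k-j}$ possibilities. The total is at most $2r+2^{k+1}\le2^{k+2}$. ∎

**Lemma 3.5.** *The segments can be chosen so that $C\not\subseteq z_s$ for every permanent barrier $(z,C)$.*

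**Proof.** This is automatic for the initial barriers. For the others, let $\omega_z(C)$ be the probability that $C$ is contained in the set obtained from $z$ by adding an independent uniform element of every free block. Let $\omega(z)$ be the sum of these weights over the non-initial permanent barriers. A barrier has weight at most $2^{-r}$ when it is made permanent, and weight $1$ if $C\subseteq z$.

Choose a uniform segment $S$ at the end of a phase. Conditionally on its blocks, the mean of $\omega_{z\cup S}(C)$ is $\omega_z(C)$. The two weights are equal unless these blocks meet $C$, which has probability at most $2rk/m$. Hence
$$\mathbb E\max\{0,\ \omega(z\cup S)-\omega(z)\}\le\frac{2rk}{m}\,\omega(z).$$
By Markov's inequality, at least half of the segments, and thus at least $m2^k/4$ of them, satisfy $\omega(z\cup S)\le(1+4rk/m)\,\omega(z)$. By Lemma 3.4, at most $m2^k/5$ segments are excluded. So the adversary can always choose a non-excluded segment that satisfies this inequality. At the end,
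$$\omega(z_s)\le st\,2^{-r}\exp(4rks/m)\le m^2\,2^{-r}\exp(r/2)<1 .\qquad∎$$

**Theorem 3.6.** *Deciding whether $g\in M(F)$ requires $\Omega(|E|^2/\log\log|E|)$ queries.*

**Proof.** We show that $st$ queries do not suffice. By adding queries, we may assume that all $s$ phases are completed. Let $F_0$ be defined by the final permanent implications. Let $F_1$ have in addition the implication $(z_s,\emptyset,g)$.

Both functions agree with every answer. Indeed, consider a query $(y,x)$ of phase $i$. Its answer is exactly the one given by the implications that are permanent just before $S_i$ is chosen. If the answer is $E$, further implications cannot change it. If $z_{i-1}\not\subseteq y$, no further implication applies. In the remaining case we use that $S_i$ is not excluded. The implications $(z_{i-1},S_i,e)$ then add nothing to the answer. All the other further implications require $z_i\subseteq y$, which fails because $S_i\not\subseteq y$.

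Since $M(F_1)$ is $F_1$-closed, $z_{i-1}\subseteq M(F_1)$ implies $S_i\subseteq M(F_1)$. Hence $z_s\subseteq M(F_1)$, and so $g\in M(F_1)$.

On the other hand, $z_s$ is $F_0$-closed. Suppose that $J\subseteq F_0(z_s,z_s\cup J)$ and $J\not\subseteq z_s$, and take $e\in J\setminus z_s$ in the earliest possible block. The implication that produces $e$ belongs to a barrier $(z,C)$. If it is of the first kind, then $C\subseteq z_s$. If it is of the second kind, then $C\subseteq z_s\cup J$ and $C$ lies in earlier blocks than $e$, so again $C\subseteq z_s$. Both contradict Lemma 3.5. By Lemma 2.1, $g\notin M(F_0)$. The algorithm therefore errs on $F_0$ or on $F_1$. ∎

**Corollary 3.7.** *Deciding whether $\neg A\in WF(\mathcal P)$, for a given atom $A$, requires $\Omega(n^2/\log\log n)$ evaluations of $\Phi_{\mathcal P}$. This holds even for classical programs with at most $n^3$ rules.*

**Proof.** Suppose that $h\le n^2/4$ evaluations suffice. Let $|E|=\lfloor n/2\rfloor$, leaving one atom unused if $n$ is odd. Given $F$, simulate the algorithm for $A=p_g$ on $\mathcal P(F,2^E\times2^E)$, for at most $h$ evaluations. By Lemma 3.3 this takes at most $2h$ queries to $F$.

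Let $\mathcal D$ consist of the pairs queried and of the at most $(|E|+1)^2$ pairs used to compute $M(F)$ by plain iteration. Then $M(F_{\mathcal D})=M(F)$. The program $\mathcal P(F,\mathcal D)$ has at most $n^3$ rules and gives the same answers as the simulation. So the simulation halts and decides whether $g\in M(F)$. Now apply Theorem 3.6. ∎

### 3.3 The upper bound

Here and in the appendix, $n$ is sufficiently large and
$$k=\lfloor\tfrac13\log\log n\rfloor,\qquad r=4^k,\qquad\ell=2^{k^2},\qquad\delta=2^{-k},\qquad\varepsilon=n^{-1/2}.$$
Note that $\ell=n^{o(1)}$.

The algorithm starts from $I=\emptyset$ and alternates two operations. First, it adds the positive literals of $\Phi_{\mathcal P}(I)$ to $I$ until there are no new ones. Second, it runs a *stage*, which either returns a non-empty unfounded set $S\subseteq V_I$ or establishes that there is none. In the former case $\neg.S$ is added to $I$. In the latter case $I=WF(\mathcal P)$ by Lemma 2.3.

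The first operation costs at most $2n+1$ evaluations in total. It remains to design the stages.

A *test* of a non-empty set $T\subseteq V_I$ uses one evaluation to compute
$$R(T)=\{A\in T:\neg A\notin\Phi_{\mathcal P}(I\cup\neg.T)\}.$$
To *peel* $T$ is to replace it repeatedly by $T\setminus R(T)$. By monotonicity, peeling never removes an atom of an unfounded subset of $T$. The algorithm records pairs $(T,R(T))$ and keeps them from one stage to the next.

**Definition 3.8 (admissible order).** A linear order on $V$ is *admissible* if

1. for each recorded pair $(T,R)$, the first atom of $T$ lies in $R$; and
2. the current set $V_I$ and all earlier ones are initial segments.

We write $\mathcal O$ for the set of admissible orders. For $S\subseteq V_I$, we write $\mathcal O[S]$ for the set of those in which $V_I\setminus S$ is an initial segment.

A test of $T$ is *decisive* if no admissible order has the first atom of $T$ in $R(T)$. In particular, it is decisive if $R(T)=\emptyset$. We record exactly the tests that are not decisive.

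**Lemma 3.9.** *Suppose that $\mathcal O\neq\emptyset$. After a decisive test one can find, with no further evaluation, a non-empty unfounded set $S\subseteq V_I$ with $\mathcal O[S]\ne\emptyset$.*

**Proof.** Consider the recorded pairs together with the decisive one. Say that $A$ is *held* in $X\subseteq V_I$ if one of these pairs has $A\in T\setminus R$ and $T\cap V_I\subseteq X$. Starting from $X=V_I$, delete one at a time atoms that are not held in the current $X$. Let $S$ be what finally remains.

Each $A\in S$ is held in $S$ by a pair obtained at some $I'\subseteq I$. Therefore
$$\neg A\in\Phi_{\mathcal P}(I'\cup\neg.T)\subseteq\Phi_{\mathcal P}(I\cup\neg.S),$$
and $S$ is unfounded.

Take $\pi\in\mathcal O$. Let $\pi'$ list the deleted atoms in order of deletion, followed by the other atoms of $V$ in the order $\pi$. Consider one of the pairs $(T,R)$. If $T$ contains a deleted atom, then the first such atom was deleted while $T\cap V_I\subseteq X$, so it lies in $R$. Otherwise $T$ has the same first atom in $\pi'$ as in $\pi$. The atoms outside $V_I$ keep their positions. Thus $\pi'\in\mathcal O[S]$.

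If $S$ were empty, $\pi'$ would also satisfy the decisive pair, which is impossible. ∎

A decisive test ends the stage at once and returns this set $S$. The set $\mathcal O$ then becomes $\mathcal O[S]$. Hence $\mathcal O$ only shrinks, and it is never empty.

**Example 3.10 (running example cont.).** Suppose that the first stage just peels $V$. After the first test it tests $\{a_i,\dots,a_m,b_1\}$ for $i=2,\dots,m$, with answer $\{a_i\}$. The test of $\{b_1\}$ is then decisive. From now on $a_2,\dots,a_m$ occur in this order in every admissible order. So no set $S$ with $|S|\le k$ and $\mathcal O[S]\ne\emptyset$ contains any of $a_2,\dots,a_{m-k}$. Plain iteration forgets this fact.

We next measure how much uncertainty is left in $\mathcal O$. Let $\pi(A)\in\{1,\dots,n\}$ be the position of $A$ in $\pi$. Define the coarse positions
$$\pi_j(A)=\lceil2^{j+2}\pi(A)/n\rceil\in\{1,\dots,2^{j+2}\}.$$
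Let $Y\subseteq V$ contain each atom independently with probability $k^{-2}$, and let $\pi_j{\restriction}Y$ be the restriction of $\pi_j$ to $Y$.

**Definition 3.11 (potential).** For a random order $\pi$ with distribution $\nu$, let
$$G(\nu)=\frac{H(\pi)}{\log n}+\sum_{j=0}^{\lfloor\log k\rfloor}2^{-j/2}\Big(H(\pi_j)+k^2\,\mathbb E_Y H(\pi_j{\restriction}Y)\Big).$$
The *potential* $\Lambda(\mathcal O)$ is the maximum of $G$ over the distributions on $\mathcal O$. The maximizer, which is unique by strict concavity, is denoted $\nu_{\mathcal O}$.

The potential cannot increase as $\mathcal O$ shrinks, and
$$0\le\Lambda(\mathcal O)\le n+2n\sum_{j\ge0}(j+2)2^{-j/2}\le32n.\tag{3}$$

**Lemma 3.12.** *Let $\emptyset\neq\mathcal O'\subseteq\mathcal O$ and $\Delta=\Lambda(\mathcal O)-\Lambda(\mathcal O')$. For a function $f$ of the order, let $\mathrm{KL}[f]$ be the relative entropy of its law under $\nu_{\mathcal O'}$ with respect to its law under $\nu_{\mathcal O}$. Then*

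1. *$\Delta\ge\nu_{\mathcal O}(\mathcal O\setminus\mathcal O')/\log n$; and*
2. *$\mathrm{KL}[\pi_j]\le2^{j/2}\Delta$ and $\mathbb E_Y\mathrm{KL}[\pi_j{\restriction}Y]\le2^{j/2}\Delta/k^2$, for $0\le j\le\log k$.*

**Proof.** We use the Pythagorean argument for entropy maximizers (cf. [6]). Write $G=\sum_i\alpha_iH(f_i)$ with $\alpha_i>0$, and let $\nu=\nu_{\mathcal O}$.

The distribution $\nu$ is positive on $\mathcal O$. Otherwise, mixing it with the uniform distribution with a small weight $\theta$ would increase $H(\pi)$ by order $\theta\log(1/\theta)$, while by concavity the other terms would decrease by $O(\theta)$.

Hence the partial derivatives of $G$ at $\nu$ are all equal. This means that
$$\sum_i\alpha_i\log\frac1{\nu[f_i=f_i(\pi)]}$$
has the same value for all $\pi\in\mathcal O$. Its mean under $\nu$ is $\Lambda(\mathcal O)$. Its mean under $\nu_{\mathcal O'}$ is $\Lambda(\mathcal O')+\sum_i\alpha_i\mathrm{KL}[f_i]$. So $\Delta=\sum_i\alpha_i\mathrm{KL}[f_i]$, a sum of non-negative terms. This gives Point 2. Point 1 follows from $\mathrm{KL}[\pi]\ge\log(1/\nu(\mathcal O'))\ge1-\nu(\mathcal O')$. ∎

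A stage can afford $O(n)$ tests if it returns a large set or lowers the potential substantially. We therefore search first for the sets that would do neither.

**Definition 3.13 (candidate).** Let $\Lambda_0$ be the potential at the start of the current stage, and let $D\ge1$. A non-empty set $S\subseteq V_I$ is a *$D$-candidate* if $|S|\le k$, $\mathcal O[S]\ne\emptyset$ and $\Lambda(\mathcal O[S])\ge\Lambda_0-D$.

During a stage, a set may cease to be a $D$-candidate, but it cannot become one. The next theorem, proved in the appendix, allows us to discard atoms quickly without losing an unfounded candidate.

**Theorem 3.14 (elimination).** *Let $U\subseteq V_I$ with $|U|>n/k$, let $D\ge1$, and put $d=D\sqrt{n/|U|}$. There is a procedure that makes at most $\ell$ tests and has one of the following outcomes:*

- *(a) a test is decisive;*
- *(b) the potential decreases by at least $\varepsilon/(\ell\log n)$;*
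- *(c) it returns a non-empty set $X\subseteq U$, after at most $8d|X|/k$ tests, such that $X$ is disjoint from every unfounded $S\subseteq U$ that was a $D$-candidate at the time of the call.*

**Theorem 3.15.** *Over $\mathcal{FOUR}$, $WF(\mathcal P)$ can be computed with $O(n^2/\log\log n)$ evaluations of $\Phi_{\mathcal P}$.*

**Proof.** A *round* with parameter $D$ starts from $U=V_I$. While $|U|>n/k$, it calls the procedure of Theorem 3.14, and after outcome (c) it replaces $U$ by $U\setminus X$. It then peels $U$ until it is empty.

If some unfounded set is a $D$-candidate throughout the round, none of its atoms is ever removed from $U$. In that case the round must be interrupted by a decisive test.

A stage runs the rounds $D=1,2,4,\dots,2^{\lfloor\log k\rfloor}$, and finally peels $V_I$. If it finishes without a decisive test, this last peeling shows that $V_I$ has no non-empty unfounded subset. So the algorithm is correct.

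By (3), the calls with outcome (b) make at most $32n\ell^2\log n/\varepsilon=n^{3/2+o(1)}$ tests over the whole computation. We leave them out of the remaining count.

Within a round, number the atoms $|V_I|,|V_I|-1,\dots$ as they leave $U$. Atom number $i$ leaves in a call with $|U|\ge i$, so outcome (c) charges it at most $8D\sqrt{n/i}/k$ tests. A call with outcome (a) costs at most $\ell$, and the final peeling of $U$ costs at most $n/k$. The round therefore costs at most
$$\frac{8D}k\sum_{i=1}^n\sqrt{n/i}+\ell+\frac nk\le\frac{18Dn}k .$$
The rounds up to $D$ cost at most $36Dn/k$, and a whole stage costs at most $37n$.

Consider a stage that returns $S$, and let $\Delta=\Lambda_0-\Lambda(\mathcal O[S])$ at its end. We claim that it costs at most
$$37(|S|+2\Delta)\,n/k .\tag{4}$$
This is clear if $|S|>k$. Otherwise, let $D$ be the least power of two with $D\ge\max(1,\Delta)$, so that $D\le1+2\Delta$. Then $S$ is a $D$-candidate throughout the stage. If $D\le k$, the stage ends no later than round $D$. If $D>k$, its cost is at most $37n\le37Dn/k$. This proves (4).

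The sets returned are disjoint, and the decreases $\Delta$ sum to at most $32n$. Summing (4), and adding $37n$ for the last stage, gives $O(n^2/k)$. ∎

### 3.4 The exact order

We can now combine the two bounds and pass to other bilattices.

**Theorem 3.16 (query complexity).** *Each of the following problems has deterministic query complexity $\Theta(n^2/\log\log n)$:*

1. *computing $M(F)$ from a monotone function $F$, where $|E|=n$;*
2. *computing $WF(\mathcal P)$ from $\Phi_{\mathcal P}$, for programs with $n$ atoms over a fixed finite distributive bilattice $\mathcal B$ with negation and more than one element.*

*The constants in Point 2 may depend on $\mathcal B$.*

**Proof.** In Point 1, the lower bound is Theorem 3.6. For the upper bound, apply Theorem 3.15 to $\mathcal P(F,2^E\times2^E)$ and use Lemma 3.3.

For Point 2, write $\mathcal B=L\odot L$. The finitely many bound-preserving lattice homomorphisms $L\to\{0,1\}$ separate the points of $L$. They induce homomorphisms $h_1,\dots,h_c\colon\mathcal B\to\mathcal{FOUR}$ that separate points and fix $\mathtt f,\mathtt t,\bot,\top$. Let $\mathcal P_i$ be obtained by applying $h_i$ to the truth values that occur in $\mathcal P$. Then
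$$h_i\circ\Phi_{\mathcal P}(I)=\Phi_{\mathcal P_i}(h_i\circ I).$$
The finite iterations of Theorem 2.2 therefore commute with $h_i$, and $h_i\circ WF(\mathcal P)=WF(\mathcal P_i)$.

One evaluation of $\Phi_{\mathcal P}$ simulates one evaluation of $\Phi_{\mathcal P_i}$, so $c$ applications of Theorem 3.15 determine $WF(\mathcal P)$. Conversely, for a classical program we have $\mathcal P_i=\mathcal P$, and $c$ evaluations over $\mathcal{FOUR}$ simulate one evaluation over $\mathcal B$. Corollary 3.7 then gives the lower bound. ∎

## 4 Conclusions

The support lets CWA be applied to a program that is known only through its immediate consequence operator. We have determined, up to constant factors, the number of deterministic evaluations needed to reach the well-founded model with this kind of access. Table 1 summarizes the situation for nested fixed-points and, through Lemma 3.3, for the four-valued well-founded model.

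**Table 1.** Deterministic query complexity.

| | Lower bound | Upper bound |
|---|---|---|
| Earlier | $\Omega(n^2/\log n)$ [17] | $O(n^2)$, by iteration [15, 19] |
| This work | $\Omega(n^2/\log\log n)$ | $O(n^2/\log\log n)$ |

The double logarithm has the same source in both proofs. Against polynomially many queries, an adversary can afford obstacles of about $\log n$ atoms, so that one query examines about $\log n$ atoms at a time. An unfounded set of $k$ atoms can be guessed locally with probability about $2^{-k}$. The two effects balance when $k$ is of order $\log\log n$.

The upper bound uses only the monotonicity of $\Phi_{\mathcal P}$ in the knowledge order, so it applies to any other monotone operator on four-valued interpretations. It optimizes over distributions on linear orders, and it gives no improvement in running time. The adversary of the lower bound relies on determinism, and we have not determined the randomized complexity.

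## A Proof of Theorem 3.14

Throughout this appendix, $\mathcal O$, $\nu=\nu_{\mathcal O}$ and the word "candidate" refer to the time of the call. A decisive test gives outcome (a), so we assume that none occurs. By Lemma 3.12, outcome (b) holds as soon as orders of total $\nu$-measure at least $\varepsilon/\ell$ have ceased to be admissible.

Put $u=|U|$ and $\kappa=k/(8d)$. Note that $d\ge1$. For $\pi\in\mathcal O$, let $C_\pi$ consist of the first $\ell$ atoms of $U$. A *window* is a set $W\subseteq U$ with
$$|W|\le\kappa\ell\qquad\text{and}\qquad\nu[C_\pi\subseteq W]\ge1-\varepsilon .$$

**Lemma A.1.** *If there is no window, then at most $\ell$ tests give outcome (b) or (c).*

**Proof.** Peel $U$ for $\ell$ tests, or until it is empty, and let $X$ be the set of atoms removed. In an order that is still admissible, each test has removed the first remaining atom, so $C_\pi\subseteq X$. If $|X|>\kappa\ell$, we have outcome (c). Otherwise $\nu[C_\pi\not\subseteq X]>\varepsilon$, because $X$ is not a window, and we have outcome (b). ∎

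From now on we fix a window $W$. Then $\ell\le|W|\le\kappa\ell\le k\ell$. We first separate the candidates from the sets $C_\pi$ by a coarse threshold. Let $j=\lfloor\log(n/u)\rfloor$, so that $j\le\log k$ and $2^{j/2}D\le d$.

**Lemma A.2.** *There is an integer $i$ such that the sets $Z_\pi=\{A\in W:\pi_j(A)>i\}$ satisfy*

1. *$Z_\pi\cap C_\pi=\emptyset$ for all $\pi\in\mathcal O$; and*
2. *$S\cap W\subseteq Z_\pi$ for every $D$-candidate $S$ and all $\pi\in\mathcal O[S]$.*

**Proof.** Let $m=|V_I|$. In an admissible order, $V_I$ occupies the first $m$ positions, so the positions of $C_\pi$ are at most $m-u+\ell$. If $\pi\in\mathcal O[S]$, the positions of $S$ exceed $m-k$. The interval $[m-u+\ell,\,m-k]$ has length at least $u/2>n/2^{j+2}$. It therefore contains a number $in/2^{j+2}$ with $i$ an integer. Finally, $\pi_j(A)>i$ iff $\pi(A)>in/2^{j+2}$. ∎

Call $K\subseteq W$ *small* if $|K|\le r$. There are at most $N=(k\ell+1)^r$ small sets, and
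$$\log N=O(k^24^k)=o(\log n).\tag{5}$$
A small set $K$ is *likely* if $\nu[K\subseteq Z_\pi,\ C_\pi\subseteq W]\ge\varepsilon$. The empty set is likely. A small set that is not likely has $\nu[K\subseteq Z_\pi]<2\varepsilon$.

For likely $K$ and $A\in W$, put
$$w_K(A)=\nu\big[A\in C_\pi\ \big|\ K\subseteq Z_\pi,\ C_\pi\subseteq W\big].$$
We extend $w_K$ additively to sets. Then $0\le w_K(A)\le1$ and $w_K(W)=\ell$.

The procedure maintains a family $\mathcal S$ of *traces*. Initially it consists of all non-empty sets $S\cap W$, where $S\subseteq U$ is a $D$-candidate. Traces will be deleted as they are refuted. The following notions refer to the current family.

- $L=\bigcup\mathcal S$ is the set of *live* atoms.
- For $A\in L$, $B_A$ is a uniformly random member of $\mathcal S$ containing $A$.
- $\Gamma$ is the set of atoms $A'\in W$ with $\sum_{A\in L}\Pr[A'\in B_A]\ge kr$.

Since traces have at most $k$ atoms, $|\Gamma|\le|W|/r$. For likely $K$ and $Z\subseteq W$, let
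$$g_K(Z)=\sum_{A\in L}w_K(A)\Pr[B_A\subseteq Z\cup\Gamma].$$

The next lemma provides the set to be peeled. Its proof is where the entropy terms involving $Y$ are needed.

**Lemma A.3.** *If $|W\setminus L|<\ell/2$, then there is $Z\subseteq W$ such that*

1. *every small subset of $Z$ is likely; and*
2. *$g_K(Z)\ge\delta\ell$ for every likely $K$.*

**Proof.** Suppose that there is no such $Z$. Note that $|L|>\ell/2$ and that $w_K(L)>\ell/2$ for every likely $K$.

(i) *Estimating $g_K$ from a sample.* Define
$$\hat g_K=\sum_{A\in L}w_K(A)\;\mathbb E_{B_A}\!\Big[k^{2|B_A\setminus\Gamma|}\,\mathbf 1\big[B_A\setminus\Gamma\subseteq Z\cap Y\big]\Big].$$
This depends on $Z$ and $Y$ only through $Z\cap Y$. For fixed $Z$, its mean over $Y$ is $g_K(Z)$. It is affected only by which atoms of $W\setminus\Gamma$ belong to $Y$. By the definition of $\Gamma$, each such atom changes it by at most $kr\cdot k^{2k}$. McDiarmid's inequality and (5) give
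$$\Pr_Y\big[|\hat g_K-g_K(Z)|\ge\delta\ell\big]\le2\exp\!\Big(-\frac{2\delta^2\ell}{k^{4k+3}r^2}\Big)=2\exp\!\big(-2^{k^2-O(k\log k)}\big)\le\frac{\delta}{2N}.\tag{6}$$
Let $\hat K$ be a likely set that minimizes $\hat g_K$, with ties broken in a fixed way. It is a function of $Z\cap Y$.

(ii) *Two experiments.* For each $B\in\mathcal S$, fix a $D$-candidate $S_B$ with $S_B\cap W=B$. Choose $A$ uniformly in $L$, and then $B=B_A$.

- In experiment $0$, draw $\pi$ from $\nu$, independently of $(A,B)$.
- In experiment $1$, draw $\pi$ from $\nu_{\mathcal O[S_B]}$.

In both, put $Z=Z_\pi$ and draw $Y$ independently of everything else. By Lemma A.2, $B\subseteq Z$ always holds in experiment $1$.

We have $\Lambda(\mathcal O)-\Lambda(\mathcal O[S_B])\le D$. Moreover, $Z$ is a function of $\pi_j$, and $Z\cap Y$ is a function of $\pi_j{\restriction}Y$. Apply Lemma 3.12, the chain rule and data processing. The relative entropy of experiment $1$ with respect to experiment $0$ is then
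$$\text{at most }d\ \text{ on }(A,B,Y,Z),\qquad\text{at most }d/k^2\ \text{ on }(A,Y,Z\cap Y).\tag{7}$$

(iii) *A lower estimate.* Let $\xi=w_{\hat K}(A)$, which is a function of $(A,Z\cap Y)$. In experiment $0$, $A$ is independent of $\hat K$, so
$$\mathbb E_0\xi\ge\frac{\ell/2}{\kappa\ell}=\frac{4d}k .$$
By (1) and (7), $\mathbb E_1\xi\ge4d/k-\sqrt d/k\ge3d/k$.

(iv) *An upper estimate.* Call $(Y,Z)$ *exceptional* if $Z$ has a small subset that is not likely, or if $|\hat g_K-g_K(Z)|\ge\delta\ell$ for some likely $K$. By (5) and (6), in experiment $0$ this has probability at most $2\varepsilon N+\delta/2\le\delta$.

If $(Y,Z)$ is not exceptional, then $Z$ satisfies Point 1 and hence violates Point 2. Thus $\hat g_K<2\delta\ell$ for some likely $K$, and consequently $g_{\hat K}(Z)<3\delta\ell$.

Let $\eta=1$ in the exceptional case, and $\eta=\xi\cdot\mathbf 1[B\subseteq Z]$ otherwise. In experiment $0$, $(A,B)$ is independent of $(Y,Z)$, so
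$$\mathbb E_0\eta\le\delta+\frac{3\delta\ell}{|L|}\le7\delta .$$
In experiment $1$ we have $\eta\ge\xi$. By (2) and (7),
$$\mathbb E_1\xi\le\mathbb E_1\eta\le\frac{d+1}{\log(1/(7\delta))}\le\frac{2d}{k-3}.$$
For $k>9$ this contradicts (iii). ∎

While $|W\setminus L|<\ell/2$, the procedure performs a *run*, as follows. It takes $Z$ from Lemma A.3, puts $T=Z\cup\Gamma$, and peels $T\cup(U\setminus W)$. It stops at the first tested set $Q$ for which $K=R(Q)\cap W$ is small and disjoint from $\Gamma$. If the peeling reaches the empty set before this happens, it stops with $Q=K=\emptyset$. It then deletes from $\mathcal S$ every trace $B$ with $B\subseteq T$ and $B\not\subseteq Q$.

For $A\in L$, let $\deg A$ be the number of traces that contain $A$, and put
$$\sigma=\sum_{A\in L}(1+\ln\deg A).$$

**Lemma A.4.** *A run makes at most $3|W|/r$ tests, and it does not delete the trace of any unfounded subset of $U$. It either gives outcome (b) or decreases $\sigma$ by at least $\delta\ell/2$.*

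**Proof.** Every test except the last removes more than $r$ atoms of $W$ or an atom of $\Gamma$. So there are at most $2|W|/r+1\le3|W|/r$ tests.

If $S\subseteq U$ is unfounded and $S\cap W\subseteq T$, then $S$ lies in the set being peeled. Hence $S\subseteq Q$, and its trace is kept.

The set $K$ is a small subset of $Z$, so it is likely. We distinguish two cases.

Suppose first that $w_K(Q\cap W)\ge1$. Then $Q$ is non-empty and has been tested. Since $|C_\pi|=\ell$, the orders with
$$K\subseteq Z_\pi,\qquad C_\pi\subseteq W,\qquad C_\pi\cap Q\ne\emptyset$$
have $\nu$-measure at least $\varepsilon/\ell$. In such an order the first atom of $Q$ lies in $C_\pi$, because $Q\subseteq U$. By Lemma A.2 it lies in $W\setminus K$, and hence outside $R(Q)$. None of these orders is still admissible, so we have outcome (b).

Suppose now that $w_K(Q\cap W)<1$. By Lemma A.3,
$$\sum_{A\in L\setminus Q}\Pr[B_A\subseteq T]\ge g_K(Z)-1\ge\delta\ell/2 .$$
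For $A\in L\setminus Q$, at least a fraction $\Pr[B_A\subseteq T]$ of the traces containing $A$ is deleted. The term of $A$ in $\sigma$ decreases by at least this fraction. Indeed, either $A$ ceases to be live and a term of size at least $1$ disappears, or we use $-\ln(1-c)\ge c$. No other term increases. ∎

We can now finish the proof of Theorem 3.14. The procedure stops as soon as outcome (b) occurs or $|W\setminus L|\ge\ell/2$. Initially
$$\sigma\le|W|(1+k\ln|W|)=O(k^4\ell).$$
By Lemma A.4 there are $O(k^42^k)$ runs, each of at most $3k\ell/4^k$ tests. The total is $O(k^52^{-k}\ell)$, which is at most $\ell/k$ for large $n$.

If outcome (b) has not occurred, the procedure returns $X=W\setminus L$. It has made at most $\ell/k\le2|X|/k\le8d|X|/k$ tests. An unfounded $D$-candidate $S\subseteq U$ either misses $W$ or still has its trace in $\mathcal S$. In both cases $S\cap X=\emptyset$. This is outcome (c). ∎
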